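# Differentially Private Inner Product with Short Replies: A Near-Tight Threshold for Accuracy Amplification by Channel Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haitner, Mazor, Silbak, Tsfadia and Yan [CRYPTO '25] proved that a computationally differentially private protocol for the inner product of $n$-bit vectors, with error about $n^{1/6}$, yields oblivious transfer and hence a protocol with constant error. In the resulting protocol both parties send $\Omega(n)$ bits, even if one of them originally sent very few. We study how far this can be improved, for semi-honest parties, constant $\varepsilon$ and negligible $\delta$.

Suppose that the error is $\ell$ and the server sends $m$ bits. We show that $\tilde O(\ell^2)$ executions compute the inner product exactly and hide the client's input completely, with the server sending $\tilde O(m\ell^2)$ bits. For $m\ell^2\le n^{1-\Omega(1)}$, this gives single-server private information retrieval.

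We then construct, for each $\ell$ between a large constant and $\sqrt n$, a differentially private channel for which this cost is optimal. Every statistically secure reduction that computes the exact inner product from its inputs and outputs makes $\tilde\Omega(\ell^2)$ calls or has the server send $\Omega(n)$ bits.

Short replies have consequences beyond this threshold too: a two-message protocol with $m\le(1-\Omega(1))n$ and $\ell=o(\sqrt n)$ implies distributionally collision-resistant hashing.

**Keywords:** differential privacy; inner product; private information retrieval

## 1 Introduction

Differential privacy [DMNS06] limits how much the outcome of a computation may depend on any one record.

**Definition 1.1 (Differential privacy).** A randomized function $\mathsf M$ on $\{\pm1\}^n$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathsf D(\mathsf M(x))=1]\le e^\varepsilon\Pr[\mathsf D(\mathsf M(x'))=1]+\delta$$
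for all tests $\mathsf D$ and all $x,x'$ at Hamming distance one. It is *computationally* DP (CDP) if this is required only of efficient tests.

In the two-party setting, a client $\mathsf A$ holds $x\in\{\pm1\}^n$, a server $\mathsf B$ holds $y\in\{\pm1\}^n$, and each party's view should be private with respect to the other's input. For constant $\varepsilon$, the best information-theoretic estimate of $\langle x,y\rangle$ has error $\Theta(\sqrt n)$ [MMP+10, HMST22]. CDP protocols achieve constant error [BNO08, MPRV09].

Haitner, Mazor, Silbak, Tsfadia and Yan [HMS+25] showed that error below a small multiple of $n^{1/6}$ requires oblivious transfer (OT). They deduced an *accuracy amplification* theorem: such a protocol can be turned into one with constant error, by extracting OT and running a generic secure computation.

This amplification loses an important feature. Error $o(\sqrt n)$ needs $\Omega(n)$ communication in total [CR12], but one direction can be short. With additively homomorphic encryption, $\mathsf A$ encrypts $x$ and $\mathsf B$ returns a single encrypted noisy sum. Call the number of bits sent by $\mathsf B$ the *download*. Generic secure computation has download $\Omega(n)$.

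**Question 1.2.** *Can accuracy be amplified while the download stays sublinear? What cryptography does a sublinear download require?*

### 1.1 Our Results

Throughout, parties are semi-honest and $\delta$ is negligible. In this subsection $\varepsilon$ is a constant. The notation $\tilde O,\tilde\Omega$ hides powers of $\log n$.

An *estimator* is a protocol in which $\mathsf A$ learns $\langle x,y\rangle$ up to error $\ell\ge1$ with probability $2/3$, and $\mathsf B$'s view is CDP in $x$. It need not protect $y$.

**Theorem 1.3 (Amplification, informal).** *Given an estimator with error $\ell$ and download $m$, one can compute $\langle x,y\rangle$ exactly, with $x$ computationally hidden, using $\tilde O(\ell^2)$ executions and download $\tilde O(m\ell^2)$.*

**Corollary 1.4.** *Suppose that an estimator with $m\ell^2\le n^{1-\gamma}$ exists, for a constant $\gamma>0$. Then each of the following exists with download at most $n^{1-\gamma/2}$:*

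1. *single-server private information retrieval (PIR) for $n$-bit databases;*
2. *for every constant $\varepsilon'>0$, an inner-product protocol that is $\varepsilon'$-CDP for both parties and has error $O(1/\varepsilon')$ with probability $0.999$.*

Theorem 1.3 is proved by a *channel reduction*. Such a reduction uses only the inputs and outputs of the given protocol, and is statistically secure if that protocol is replaced by an ideal DP channel. The reduction of [HMS+25] is also of this kind. Our main result is that no channel reduction does substantially better.

**Theorem 1.5 (Lower bound, informal).** *For every $\ell$ between a large constant and $\sqrt n$, there is a channel with error $\ell$, purely $\varepsilon$-DP for both parties, with the following property. Any channel reduction that uses it to compute the exact inner product while hiding $x$ makes $\tilde\Omega(\ell^2)$ calls, or has $\mathsf B$ send $\tilde\Omega(n)$ other bits. The same holds if the goal is only a DP estimator with polylogarithmic error.*

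The best download achievable by channel reductions is therefore $\min\{n,m\ell^2\}$, up to polylogarithmic factors. Noise alone does not explain this bound. If $\mathsf B$ learned nothing from the channel, repeating each coordinate $2\ell+1$ times would give the exact answer in $\tilde O(\ell)$ calls. The second factor of $\ell$ comes from the leakage that DP permits.

Beyond the threshold, two-message estimators still imply a primitive that is not known to follow from OT.

**Theorem 1.6 (Informal).** *For every constant $\gamma>0$, a two-message estimator with download $(1-\gamma)n$ and error at most $c_{\gamma,\varepsilon}\sqrt n$ implies distributionally collision-resistant hashing, where $c_{\gamma,\varepsilon}>0$ is a constant.*

Both ranges end where unconditional estimators begin. With download $n$, the server can send $y$. With error $O(\sqrt n)$, randomized response needs only a logarithmic reply.

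**Comparison with [HMS+25].** Their theorem allows any download and $\delta=1/(3n)$, whereas Corollary 1.4 needs a short download and negligible $\delta$. In exchange, the corollary assumes privacy for one party only, and its conclusion, PIR, implies OT [DMO00]. When $m=n^{o(1)}$, it tolerates error $n^{1/2-\Omega(1)}$.

### 1.2 Open Questions

Theorem 1.5 does not cover constructions that use the estimator's code or messages, or that add computational assumptions. It also concerns the inner product, and does not rule out obtaining PIR when $m\ell^2\gg n$. We do not know whether PIR follows in that range, or whether Theorem 1.6 has an analogue for more rounds.

### 1.3 Paper Organization

Section 2 outlines the proofs, Section 3 discusses earlier work, and Section 4 gives definitions. Theorem 1.3 is proved in Sections 5 and 6, Theorem 1.5 in Section 7, and Theorem 1.6 in Section 8. Appendix A contains two remaining proofs.

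## 2 Proof Overview

Averaging many executions on the same inputs accumulates privacy loss and does not remove a systematic error. Repeating coordinates also destroys privacy. We instead run the estimator on random inputs and use it to transport encrypted data.

**The construction.** Split $[n]$ into blocks of size $\tilde O(\ell^2)$. The server encodes a bit $d_i$ by choosing whether to negate a public random subset of block $i$. This changes $\langle x,y\rangle$ by $-2d_i\Delta_i$, where the client knows $\Delta_i$.

The client encrypts its bit $u_i$ as $\Delta_i+qu_i$ modulo $pq$, where $q>\ell$. The server returns the sum of the ciphertexts selected by $d$. The estimate cancels the masks up to an error below $q/2$, which reveals $\langle u,d\rangle \bmod p$.

**The masks are pseudorandom.** Suppose that a test correlates with a character of $\Delta_i$. Expose the random subset one coordinate at a time, and consider the martingale of conditional correlations. If one step were much smaller than the current value, flipping the corresponding bit of $x$ would make that step large. CDP forbids this. The second moment of this bounded martingale must therefore grow geometrically, so it must start out negligible.

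**The lower bound.** Our channel leaks $x+\xi$ for Laplace noise $\xi$, and its error distribution contains only frequencies of size $O(1/\ell)$. Consider the likelihood of the transcript as a function of the server's data $d$. Since the client learns $\langle u,d\rangle\bmod 2$, this function has a large Fourier coefficient at $u$.

The server can compute the likelihood only at the leaked point. However, the coefficient is an entire function of $t$ along the line $x+t\xi$, and each call contributes a factor of only $e^{O(n/\ell^2)}$ to its growth. It therefore cannot be too small at most points $t\in[1,2]$. Parseval's identity then places $u$ in a short list.

**Collisions.** Two server inputs with the same reply produce the same estimate, so their difference is often nearly orthogonal to $x$. Sampling many such differences would allow an attacker to detect a flipped bit of $x$.

## 3 Related Works

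**Two-party CDP.** The closest works are [HMST22], which derives key agreement from error $o(\sqrt n)$, and [HMS+25]. Neither considers download. McGregor et al. [MMP+10] extract randomness from private inputs by modular inner products in the statistical setting, and [HMST22] prove a computational condensing bound. The single step in our Lemma 6.2 is inspired by the prediction lemma of [HMS+25], which compares averages over subsets that contain or omit a coordinate.

**Homomorphic encryption and PIR.** Single-server PIR originates in [KO97]. Ishai, Kushilevitz and Ostrovsky [IKO05] use a PIR reply as a hash value, and we use the same hash in Section 8. Ishai, Kushnir and Rothblum [IKR23] study encryption that helps beat a communication lower bound. These works start from semantic security, while an estimator may leak a constant fraction of its input's entropy. Our ciphertexts follow the format of Regev's encryption [Reg05].

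**Collision resistance.** The distributional notion is due to Dubrov and Ishai [DI06], and we use the stronger quantifier order of [BHKY19]. Black-box barriers to obtaining collision resistance from one-way or trapdoor permutations appear in [Sim98, HHRS15].

**Analytic methods.** Showing that a signal survives noise by bounding an analytic function from below is a familiar idea, for example in trace reconstruction [DOS17, NP17].

## 4 Preliminaries

The length $n$ also serves as the security parameter. Parameters are efficiently computable functions of $n$, with $\ell,m$ positive integers and $1\le e^\varepsilon\le n$. Adversaries are non-uniform, and logarithms are binary. We write $x^{(j)}$ for $x$ with coordinate $j$ negated, and $x_{-H}$ for the coordinates outside $H$.

As usual, the transcript so far determines who speaks next. Fixing $\mathsf A$'s input and coins therefore leaves at most $2^m$ transcripts of a protocol with download $m$.

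### 4.1 Protocols and Channels

**Definition 4.1 (Estimator).** A PPT protocol with inputs $x,y\in\{\pm1\}^n$ is an *$(\varepsilon,\ell,m)$-estimator* if the following hold.

- For uniform independent inputs, $\mathsf A$ outputs $z$ with $|z-\langle x,y\rangle|\le\ell$ with probability at least $2/3$.
- $\mathsf B$ sends at most $m$ bits.
- Let $V(x,y)$ be $\mathsf B$'s view, including its input and coins. For every polynomial-size $\mathsf D$ there is a negligible $\nu$ such that, for all $x,y,j$,
$$\Pr[\mathsf D(V(x^{(j)},y))=1]\le e^\varepsilon\Pr[\mathsf D(V(x,y))=1]+\nu(n).$$

**Definition 4.2 (Private inner product, PIP).** A PPT protocol with inputs $u,d\in\{0,1\}^n$ is a *PIP* if $\mathsf A$ outputs the integer $\langle u,d\rangle$ except with negligible probability, and $\mathsf B$'s views on $(u,d)$ and $(u',d)$ are computationally indistinguishable. Both conditions must hold for all inputs.

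The *statistical* versions of these definitions drop all efficiency restrictions.

**Definition 4.3 (Channel reductions).** A *channel* is a trusted party that receives $x$ and $y$, returns an estimate to both parties, and adds some *leakage* to $\mathsf B$'s view. It is an *$(\varepsilon,\ell)$-channel* if each view is $(\varepsilon,0)$-DP in the other party's input, and on every input the error is at most $\ell$ with probability at least $0.999$.

A *$(T,L)$-reduction* is a protocol with private coins that makes at most $T$ possibly adaptive calls to a channel, and in which $\mathsf B$ sends at most $L$ other bits. The parties' strategies may be inefficient, but do not depend on the leakage. Privacy is measured against $\mathsf B$'s whole view, including the leakage.

Implementing the calls by an estimator gives download $L+Tm$.

**Definition 4.4 (dCRH).** For a function $h$ on $\{\pm1\}^n$, let $\mathsf{Col}(h)$ output a uniform $y$ and a uniform $y'\in h^{-1}(h(y))$. An efficiently samplable distribution of efficiently computable functions $h$ is *distributionally collision resistant* if, for some polynomial $P$, every polynomial-size sampler $\mathsf S$ satisfies
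$$\mathrm{SD}\big((h,\mathsf S(h)),(h,\mathsf{Col}(h))\big)\ge 1/P(n)$$
for all large $n$. Here $\mathrm{SD}$ is statistical distance, and $\mathsf S$ does not receive the coins used to sample $h$.

### 4.2 Useful Claims

Call a $[0,1]$-valued function *estimable* if, for every polynomial $P$, a randomized polynomial-size circuit with outputs in $[0,1]$ approximates it on every input with expected error at most $1/P(n)$.

**Proposition 4.5.** *Let $V$ be $\mathsf B$'s view in an estimator run on uniform $X,Y$. For every estimable $\Phi$,*
$$\mathbb E\,\Phi(X^{(j)},V)\le e^\varepsilon\,\mathbb E\,\Phi(X,V)+\mathrm{negl}(n).$$
*The bound is uniform over $j$ and over any polynomial-length advice given to $\Phi$. For statistical estimators it holds for every $[0,1]$-valued $\Phi$.*

The proof is in Appendix A.1.

**Fact 4.6 (Remez inequality [Rem36]).** *If $R$ is a real polynomial of degree at most $k$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|R|\le(4|I|/|E|)^k\sup_E|R|$.*

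## 5 Exact Inner Product from DP Inner Product

**Theorem 5.1.** *Every $(\varepsilon,\ell,m)$-estimator $\Psi$ yields a PIP that runs $\Psi$ at most $T=O(e^\varepsilon\ell^2\log^7n)$ times, and in which $\mathsf B$ sends $O(T\log n)$ other bits. The construction uses only the inputs and output of $\Psi$. A statistical estimator yields a statistical PIP.*

The theorem follows from a single-call lemma, proved in Section 6.

**Lemma 5.2.** *Let $\Psi$ be an $(\varepsilon,\ell,m)$-estimator, let $p\ge3$ be odd, and let $r$ be an integer with*
$$e^\varepsilon p^2(2\ell+1)^2\log^2n\le r\le n.$$
*Put $N=\lfloor n/r\rfloor$. There is a PPT protocol on inputs $u,d\in\{0,1\}^N$ that runs $\Psi$ once, has $\mathsf B$ send at most $\lceil\log n\rceil$ other bits, and satisfies the following on all inputs.*

1. *$\mathsf A$ outputs $\langle u,d\rangle\bmod p$ with probability at least $2/3$.*
2. *$\mathsf B$'s view is indistinguishable from a distribution that does not depend on $u$.*

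*The statistical version also holds.*

*Proof of Theorem 5.1.* By Chebyshev's estimate, the odd primes up to some $p^*=O(\log n)$ have product greater than $n$. Set $r=\lceil e^\varepsilon (p^*)^2(2\ell+1)^2\log^2n\rceil$. If $r>n$, then $\mathsf B$ can send $d$ within the stated bound.

Otherwise, cut the inputs into at most $2r$ pieces of length $\lfloor n/r\rfloor$, padding with zeros. For each piece and each prime, run Lemma 5.2 independently $\lceil\log^2n\rceil$ times and take the most frequent answer. By Hoeffding's inequality, all these answers are correct except with negligible probability. The Chinese remainder theorem recovers the inner product of each piece, and $\mathsf A$ adds them.

There are $O(r\log^3n)$ executions. Privacy follows by a hybrid argument over them. ∎

Under the hypothesis of Corollary 1.4, this PIP has download $\tilde O(n^{1-\gamma})$. Taking $u$ to be a unit vector gives Item 1. Item 2 is proved in Appendix A.2.

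## 6 Modular Inner Product from One Call (Proof of Lemma 5.2)

Let $q=2\ell+1$ and $Q=pq$, so that $Q$ is odd and $Q\le n$. Fix disjoint blocks $H_1,\dots,H_N\subseteq[n]$ of size $r$.

> **Protocol 6.1.**
>
> 1. $\mathsf A$ samples uniform $x,a\in\{\pm1\}^n$ and $s\in\{0,1\}^n$. It computes $\Delta_i=\sum_{j\in H_i}s_jx_ja_j$ and $t_i=\Delta_i+qu_i\bmod Q$, and sends $(a,s,t)$.
> 2. $\mathsf B$ sets $y_j=a_j(1-2s_jd_i)$ for $j\in H_i$, and $y_j=a_j$ outside the blocks.
> 3. The parties run $\Psi(x,y)$, and $\mathsf A$ obtains $z$. In addition, $\mathsf B$ sends $\sigma=\sum_id_it_i\bmod Q$.
> 4. $\mathsf A$ rounds $\sigma+(z-\langle x,a\rangle)/2$ to the nearest multiple $qk$ of $q$, and outputs $k\bmod p$.

### 6.1 Correctness

For fixed $u,d$, the strings $x,y,s$ are uniform and independent. Hence $|z-\langle x,y\rangle|\le\ell$ with probability at least $2/3$. Since $\langle x,y\rangle=\langle x,a\rangle-2\sum_id_i\Delta_i$,
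$$\sigma+\frac{z-\langle x,a\rangle}{2}\equiv q\langle u,d\rangle+\frac{z-\langle x,y\rangle}{2}\pmod Q.$$
As $\ell<q$, the rounding is correct whenever the estimate is accurate.

### 6.2 A's Security

**Lemma 6.2.** *Let $Q\ge3$ be odd, and let $H\subseteq[n]$ have size $r\ge e^\varepsilon Q^2\log^2n$. Let $X,Y,V$ be as in Proposition 4.5, and let $S\in\{0,1\}^H$ be uniform and independent of them. Given $(X_{-H},V,S)$, the value $\sum_{j\in H}S_jX_jY_j\bmod Q$ is indistinguishable from uniform.*

*Proof.* Assume $H=[r]$, and fix a deterministic distinguisher $\mathsf D$. For a $Q$-th root of unity $\omega$, define
$$f_\omega(x_{-H},v,s)=\frac1Q\sum_{t\in\mathbb Z_Q}\mathsf D(x_{-H},v,s,t)\,\omega^{-t},$$
$$g_\omega(x,v,s)=f_\omega(x_{-H},v,s)\,\omega^{\sum_{j\in H}s_jx_jy_j},$$
where $y$ is read from $v$. By Fourier inversion, the advantage of $\mathsf D$ is $|\sum_{\omega\ne1}\mathbb E\,g_\omega(X,V,S)|$.

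Fix $\omega\ne1$. Let $G_j(x,v,s_{\le j})$ be the average of $g_\omega$ over $s_{>j}$, and set
$$w_j=\mathbb E\,|G_j(X,V,S_{\le j})|^2\le1.$$
Since $|\mathbb E\,g_\omega|\le\sqrt{w_0}$ and $Q\le n$, it suffices to show that $w_0$ is negligible.

Fix $j\in[r]$ and $(x,v,s_{<j})$. Let $G^0,G^1$ be the values of $G_j$ at $s_j=0,1$, and put $\partial=(G^1-G^0)/2$. Then $G_{j-1}=(G^0+G^1)/2$. Define $\Phi_j(x,v)=\mathbb E_{s_{<j}}|\partial|^2$. This function is estimable by sampling, and the parallelogram law gives
$$w_j-w_{j-1}=\mathbb E\,\Phi_j(X,V).\tag{1}$$

Now negate $x_j$, keeping $v$ fixed. This leaves $G^0$ unchanged and multiplies $G^1$ by $\zeta=\omega^{-2x_jy_j}$. Thus $\partial$ becomes $\partial'=(\zeta G^1-G^0)/2$, and
$$(1-\zeta)G_{j-1}=(1+\zeta)\partial-2\partial'.$$
Since $Q$ is odd, $\zeta\ne1$, and therefore $|1-\zeta|\ge4/Q$. It follows that
$$2Q^{-2}|G_{j-1}|^2\le|\partial|^2+|\partial'|^2.$$

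Take expectations, and apply Proposition 4.5 and (1). For a negligible $\nu$ independent of $j$ and $\omega$,
$$2Q^{-2}w_{j-1}\le\mathbb E\,\Phi_j(X,V)+\mathbb E\,\Phi_j(X^{(j)},V)\le2e^\varepsilon(w_j-w_{j-1})+\nu.$$
With $\lambda=e^{-\varepsilon}Q^{-2}$, this implies $w_j-\nu/\lambda\ge(1+\lambda)(w_{j-1}-\nu/\lambda)$. Since $w_r\le1$ and $1+\lambda\ge2^\lambda$,
$$w_0\le(1+\lambda)^{-r}+\nu/\lambda\le2^{-\log^2n}+n\nu.\qquad∎$$

We can now prove Item 2 of Lemma 5.2. In Protocol 6.1, the string $a$ is a function of $(y,s,d)$, and
$$\Delta_i=(-1)^{d_i}\sum_{j\in H_i}s_jx_jy_j.$$
Let hybrid $i$ be $\mathsf B$'s view with $t_1,\dots,t_i$ replaced by uniform values.

Take a challenge $(x_{-H_i},v,s_{H_i},c)$ from Lemma 6.2. Sample the rest of $s$, compute $a$ and $t_{i+1},\dots,t_N$, and choose $t_1,\dots,t_{i-1}$ uniformly. Set $t_i=(-1)^{d_i}c+qu_i\bmod Q$. The result is hybrid $i-1$ if $c$ is the true sum, and hybrid $i$ if $c$ is uniform. Hybrid $N$ does not depend on $u$, which proves Item 2.

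For a statistical estimator, the same proof applies to unbounded distinguishers. ∎

## 7 A Lower Bound for Channel Reductions

**Theorem 7.1.** *There are constants $c_1,c_2$ such that, for all $\varepsilon\in(0,1]$ and $c_1/\varepsilon\le\ell\le n$, some $(\varepsilon,\ell)$-channel $C$ has the following property. Suppose that a $(T,L)$-reduction using $C$, on uniform independent $u,d\in\{0,1\}^N$, lets $\mathsf A$ output $\langle u,d\rangle\bmod2$ with probability at least $0.9$. Then from $\mathsf B$'s view one can compute a list of at most $2^\Lambda$ strings that contains $u$ with probability at least $1/4$, where*
$$\Lambda=c_2\Big(1+L+T\log n+\frac{Tn}{\varepsilon^2\ell^2}\Big).$$

We first derive Theorem 1.5. For $\varepsilon>1$, use the channel for $\varepsilon=1$.

**Corollary 7.2.** *Fix a constant $\varepsilon\in(0,1]$, let $c_1/\varepsilon\le\ell\le\sqrt n$, and consider a $(T,L)$-reduction using $C$.*

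1. *If it is a statistical PIP, then $L=\Omega(n)$ or $T=\Omega(\ell^2/\log n)$.*
2. *If it is a statistical estimator with constant privacy parameter and polylogarithmic error, then $L=\tilde\Omega(n)$ or $T=\tilde\Omega(\ell^2)$.*

*Proof.* In a statistical PIP, the list contains $u$ with probability at most $2^{\Lambda-n}+\mathrm{negl}(n)$. Hence $\Lambda\ge n-3$ for large $n$, which gives Item 1.

For Item 2, apply Theorem 5.1 to the estimator. The result is a statistical PIP that is an $(\tilde O(T),\tilde O(L+1))$-reduction using $C$. Now apply Item 1. ∎

### 7.1 The Channel

Let $K=4n+1$, and identify $\mathbb Z_K$ with $\{-2n,\dots,2n\}$. Let $J=\lceil4000K/\ell\rceil$. For large $c_1$ we have $2J\le K$. The channel samples three independent noises.

- $e_1\in\mathbb Z_K$ has the Fejér distribution
$$\Pr[e_1=w]=\frac1K\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)e^{2\pi ikw/K}=\frac{\sin^2(\pi Jw/K)}{KJ\sin^2(\pi w/K)}.$$
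- $e_2\in\mathbb Z$ has $\Pr[e_2=w]$ proportional to $e^{-\varepsilon|w|/4}$.
- $\xi\in\mathbb R^n$ has independent Laplace coordinates of scale $b=4/\varepsilon$.

It returns $z=\langle x,y\rangle+e_1+e_2\bmod K$ and leaks $x+\xi$.

**Privacy.** The noise $e_2$ makes $z$ $(\varepsilon/2)$-DP in either input. The leakage is $(\varepsilon/2)$-DP in $x$. Both views are therefore $\varepsilon$-DP.

**Accuracy.** For $w\ne0$ we have $\Pr[e_1=w]\le K/(4Jw^2)$, so $\Pr[|e_1|>\ell/2]\le1/2000$. Also, $\Pr[|e_2|>\ell/2]\le2e^{-\varepsilon\ell/8}\le1/2000$. Outside these events there is no wraparound, and the error is at most $\ell$.

**Analytic extension.** Let $\kappa$ be the probability mass function of $e_1+e_2\bmod K$. Convolution multiplies Fourier coefficients, so
$$\kappa(w)=\sum_{|k|<J}\hat\kappa_ke^{2\pi ikw/K},$$
with real coefficients $\hat\kappa_k=\hat\kappa_{-k}$ of absolute value at most $1/K$. This formula extends $\kappa$ to an entire function that is real on $\mathbb R$ and satisfies
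$$|\kappa(w)|\le e^{\theta|\operatorname{Im}w|},\qquad\theta=2\pi J/K=O(1/\ell).\tag{2}$$

### 7.2 The Likelihood of a Transcript

Assume that exactly $T$ calls are made, adding dummy calls if necessary. A transcript $\tau$ consists of all messages and the estimates $z_1,\dots,z_T$.

Let $\rho$ denote $\mathsf B$'s coins. Let $\beta_\tau(d,\rho)\in\{0,1\}$ indicate that $\mathsf B$'s messages in $\tau$ follow its strategy, and let $y_j(d,\rho,\tau)\in\{\pm1\}^n$ be its input to call $j$. For $\mathbf w=(w_1,\dots,w_T)\in(\mathbb C^n)^T$ and $u'\in\{0,1\}^N$, define
$$G_\tau(\mathbf w,d)=\mathbb E_\rho\Big[\beta_\tau(d,\rho)\prod_{j=1}^T\kappa\big(z_j-\langle w_j,y_j(d,\rho,\tau)\rangle\big)\Big],$$
$$F_{\tau,u'}(\mathbf w)=\mathbb E_d\big[(-1)^{\langle u',d\rangle}G_\tau(\mathbf w,d)\big].$$
For real $\mathbf w$, (2) gives $|G_\tau|\le1$. Parseval's identity then yields
$$\sum_{u'}F_{\tau,u'}(\mathbf w)^2\le1.\tag{3}$$

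Let $\alpha$ consist of $u$ and $\mathsf A$'s coins. The pair $(\alpha,\tau)$ determines $\mathsf A$'s output and its channel inputs $\mathbf x=(x_1,\dots,x_T)$.

**Claim 7.3.** *With probability at least $0.55$, we have $|F_{\tau,u}(\mathbf x)|\ge\mu:=2^{-L}K^{-T}/40$.*

*Proof.* For $\tau$ consistent with $\alpha$, we have $\Pr[\tau\mid\alpha,d]=G_\tau(\mathbf x,d)$. Therefore
$$F_{\tau,0}(\mathbf x)=\Pr[\tau\mid\alpha],\qquad\frac{F_{\tau,u}(\mathbf x)}{F_{\tau,0}(\mathbf x)}=\mathbb E\big[(-1)^{\langle u,d\rangle}\mid\alpha,\tau\big].$$
By correctness, the absolute value of this ratio has expectation at least $0.8$. It is at most $1$, so it is at least $1/2$ with probability at least $0.6$.

At most $2^LK^T$ transcripts are consistent with any $\alpha$. Hence $\Pr[\tau\mid\alpha]<2^{-L}K^{-T}/20$ holds with probability at most $0.05$. ∎

The leakage noise $\boldsymbol\xi=(\xi_1,\dots,\xi_T)$ is independent of $(\alpha,\tau)$, because the strategies ignore the leakage. Define the entire function $\varphi(t)=F_{\tau,u}(\mathbf x+t\boldsymbol\xi)$.

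**Claim 7.4.** *Let $a=64\theta$ and $W=100\,(2e^{2a^2b^2n})^T$. For every $(\alpha,\tau)$, with probability at least $0.99$ over $\boldsymbol\xi$, we have $|\varphi(t)|\le W$ for all complex $|t|\le64$.*

*Proof.* By (2), throughout this disc,
$$|\varphi(t)|\le\mathbb E_{d,\rho}\prod_{j=1}^Te^{a|\langle\xi_j,\,y_j(d,\rho,\tau)\rangle|}.$$
We have $ab=O(1/(\varepsilon\ell))$, which is at most $1/2$ for large $c_1$. For any $y\in\{\pm1\}^n$, the Laplace moment generating function gives
$$\mathbb E\,e^{a|\langle\xi_j,y\rangle|}\le2(1-a^2b^2)^{-n}\le2e^{2a^2b^2n}.$$
The $\xi_j$ are independent, so Markov's inequality finishes the proof. ∎

Set $k=\lceil\log(4W/\mu)\rceil$ and $\eta=16^{-k}\mu/4$.

**Claim 7.5.** *If the events in Claims 7.3 and 7.4 both hold, then $|\varphi(t)|\ge\eta$ on at least half of $[1,2]$.*

*Proof.* Let $R$ be the degree-$k$ Taylor polynomial of $\varphi$ at $0$. It has real coefficients. By Cauchy's estimates, on $[0,2]$,
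$$|\varphi-R|\le W\sum_{j>k}32^{-j}\le W32^{-k}\le\eta.$$
Suppose that $|\varphi|<\eta$ on a set $E\subseteq[1,2]$ of measure greater than $1/2$. Then $|R|\le2\eta$ on $E$. Fact 4.6 with $I=[0,2]$ gives
$$\mu\le|R(0)|\le16^k\cdot2\eta=\mu/2,$$
a contradiction. ∎

### 7.3 The Attack (Proof of Theorem 7.1)

> **Algorithm 7.6.** The input is $\tau$ and the leakage $\mathbf x+\boldsymbol\xi$.
>
> 1. Sample $t$ uniformly from $[1,2]$.
> 2. To each coordinate of the leakage, independently add $0$ with probability $t^{-2}$, and otherwise a Laplace variable of scale $tb$. Call the result $\mathbf w$.
> 3. Output $\{u':|F_{\tau,u'}(\mathbf w)|\ge\eta\}$.

The total noise in each coordinate has characteristic function
$$\frac1{1+b^2s^2}\Big(t^{-2}+\frac{1-t^{-2}}{1+t^2b^2s^2}\Big)=\frac1{1+t^2b^2s^2}.$$
Thus, given $(\alpha,\tau,t)$, the vector $\mathbf w$ is distributed as $\mathbf x+t\boldsymbol\xi$. By the three claims, the list contains $u$ with probability at least $0.55\cdot0.99\cdot0.5>1/4$.

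By (3), the list has at most $\eta^{-2}$ elements. Finally,
$$\log(1/\eta)=O(\log(W/\mu))=O\Big(1+L+T\log n+\frac{Tn}{\varepsilon^2\ell^2}\Big).\qquad∎$$

## 8 Collision Resistance from Two-Message Estimators

**Theorem 8.1.** *Fix $\gamma\in(0,1)$, and let $\mu_\gamma\in(0,1/2)$ have binary entropy $\gamma/2$. Suppose that an $(\varepsilon,\ell,m)$-estimator consists of one message from $\mathsf A$ and one reply, where $m\le(1-\gamma)n$ and $\ell\le\mu_\gamma e^{-\varepsilon}\sqrt n/12$. Then a dCRH exists.*

*Proof.* To sample $h$, generate $\mathsf A$'s message on a uniform input $X$, and choose coins for $\mathsf B$. Let $h(y)$ be $\mathsf B$'s reply on input $y$. The description of $h$ is part of $\mathsf B$'s view.

Suppose that a polynomial-size sampler $\mathsf S$ achieves distance below $1/n$ in Definition 4.4 for infinitely many $n$. Consider a large such $n$.

For $(y,y')\leftarrow\mathsf{Col}(h)$, let $w=(y-y')/2\in\{0,\pm1\}^n$. Let $\psi(t)$ be $t/(\ell+2)$ clipped to $[-1,1]$, and define
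$$a_j(x,h)=\mathbb E_w\big[w_j\,\psi(\langle x,w\rangle)\big],\qquad Z=\mathbb E_{j,X,h}\big[|a_j(X,h)|+|a_j(X^{(j)},h)|\big],$$
where $j$ is uniform in $[n]$. We derive contradictory bounds on $Z$.

**Upper bound.** Each of $y,y'$ is uniform. So for every unit vector $\sigma$,
$$\langle\sigma,a(x,h)\rangle\le\mathbb E|\langle\sigma,w\rangle|\le1.$$
Hence $\|a(x,h)\|_2\le1$, and $\mathbb E_j|a_j(x,h)|\le n^{-1/2}$.

Define $\tilde a_j$ like $a_j$, with $\mathsf S$ in place of $\mathsf{Col}$. Then $|\tilde a_j|$ is estimable. Moreover, $|\tilde a_j-a_j|\le2\,\mathrm{SD}(\mathsf S(h),\mathsf{Col}(h))$, and the right side has expectation below $2/n$. Applying Proposition 4.5 to $|\tilde a_j|$ gives
$$Z\le(1+e^\varepsilon)(n^{-1/2}+2/n)+\mathrm{negl}(n)\le3e^\varepsilon/\sqrt n.\tag{4}$$

**Lower bound.** Since $\psi$ is nondecreasing, and linear on $[-\ell-2,\ell+2]$,
$$\begin{aligned}x_j\big(a_j(x,h)-a_j(x^{(j)},h)\big)&=\mathbb E_w\Big[x_jw_j\big(\psi(\langle x,w\rangle)-\psi(\langle x,w\rangle-2x_jw_j)\big)\Big]\\&\ge\frac2{\ell+2}\Pr_w\big[w_j\ne0,\ |\langle x,w\rangle|\le\ell\big].\end{aligned}$$

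Condition on $X$, both parties' coins and the reply. Then $\mathsf A$'s output is fixed, and $y,y'$ are independent and identically distributed. By Jensen's inequality, the output is accurate for both inputs with overall probability at least $4/9$. In that event $|\langle X,w\rangle|\le\ell$.

A Hamming ball of radius $\mu_\gamma n$ has at most $2^{\gamma n/2}$ points. So the probability that $y,y'$ are within this distance is at most
$$\sum_y2^{-n}\,\frac{2^{\gamma n/2}}{|h^{-1}(h(y))|}\le2^{m-n+\gamma n/2}\le2^{-\gamma n/2}.$$

Thus, with probability at least $0.4$, the vector $w$ has at least $\mu_\gamma n$ nonzero coordinates and $|\langle X,w\rangle|\le\ell$. Consequently,
$$Z\ge\frac{0.8\mu_\gamma}{\ell+2}\ge\frac{0.8\mu_\gamma}{3\ell}\ge\frac{3.2\,e^\varepsilon}{\sqrt n},$$
contradicting (4). ∎

## References

- [BHKY19] N. Bitansky, I. Haitner, I. Komargodski, E. Yogev. Distributional collision resistance beyond one-way functions. EUROCRYPT 2019.
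- [BKKV10] Z. Brakerski, Y. Kalai, J. Katz, V. Vaikuntanathan. Overcoming the hole in the bucket. FOCS 2010.
- [BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis. CRYPTO 2008.
- [CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. SIAM J. Comput., 2012.
- [DI06] B. Dubrov, Y. Ishai. On the randomness complexity of efficient sampling. STOC 2006.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DMO00] G. Di Crescenzo, T. Malkin, R. Ostrovsky. Single database private information retrieval implies oblivious transfer. EUROCRYPT 2000.
- [DOS17] A. De, R. O'Donnell, R. Servedio. Optimal mean-based algorithms for trace reconstruction. STOC 2017.
- [DS05] Y. Dodis, A. Smith. Correcting errors without leaking partial information. STOC 2005.
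- [GMW87] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.
- [HHRS15] I. Haitner, J. Hoch, O. Reingold, G. Segev. Finding collisions in interactive protocols. SIAM J. Comput., 2015.
- [HMS+25] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, C. Yan. Computationally differentially private inner-product protocols imply oblivious transfer. CRYPTO 2025; arXiv:2502.15629.
- [HMST22] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.
- [IKO05] Y. Ishai, E. Kushilevitz, R. Ostrovsky. Sufficient conditions for collision-resistant hashing. TCC 2005.
- [IKR23] Y. Ishai, E. Kushnir, R. Rothblum. Combinatorially homomorphic encryption. ePrint 2023/1973.
- [KO97] E. Kushilevitz, R. Ostrovsky. Replication is not needed. FOCS 1997.
- [MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
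- [MPRV09] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.
- [NP17] F. Nazarov, Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. STOC 2017.
- [Reg05] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. STOC 2005.
- [Rem36] E. Remez. Sur une propriété des polynômes de Tchebycheff. Comm. Inst. Sci. Kharkow, 1936.
- [Sim98] D. Simon. Finding collisions on a one-way street. EUROCRYPT 1998.

## A Missing Proofs

### A.1 Proving Proposition 4.5

Fix a polynomial $P$ and a corresponding approximator $\hat\Phi$. Apply privacy to the test that, on input $v$, accepts with probability $\hat\Phi(x,v)$. This gives
$$\mathbb E\,\hat\Phi(x,V(x^{(j)},y))\le e^\varepsilon\,\mathbb E\,\hat\Phi(x,V(x,y))+\nu(n).$$
One negligible $\nu$ works for all $x,y,j$, advice and test coins, because the worst choice can be hardwired.

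Average over $x,y$, and substitute $x^{(j)}$ for $x$ on the left. Replacing $\hat\Phi$ by $\Phi$ costs at most $(1+e^\varepsilon)/P(n)$. Since $P$ is arbitrary and $e^\varepsilon\le n$, the proposition follows. In the statistical case, use $\Phi$ itself as the test. ∎

### A.2 Proving Item 2 of Corollary 1.4

We have a PIP with download $M=\tilde O(n^{1-\gamma})$.

**Oblivious transfer.** In the spirit of [DMO00], this PIP gives semi-honest OT. The receiver $\mathsf A$, with choice bit $c$, sends uniform $u^0,u^1$. The parties run the PIP on $u^c$ and a uniform $d$. The sender then sends its two bits, masking bit $i$ with $\langle u^i,d\rangle\bmod2$.

The PIP hides $c$. Its execution is independent of $u^{1-c}$ and reveals at most $M$ bits about $d$, so the leftover hash lemma hides the other bit. Running this OT at length $n^{\gamma'}$, for a small constant $\gamma'>0$, costs at most $n^{\gamma/4}$ bits. Its security error is still negligible in $n$.

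**The protocol.** Fix a prime $p\in(2n,4n]$. By binary expansion, $O(\log^2n)$ runs of the PIP compute inner products over $\mathbb Z_p^n$, with download $M'=\tilde O(n^{1-\gamma})$. Put $k=M'+\lceil\log^2n\rceil$. We protect $y$ by the masking technique of [DS05, BKKV10].

1. $\mathsf A$ sends a uniform $G\in\mathbb Z_p^{n\times k}$, and $\mathsf B$ samples a uniform nonzero $s\in\{0,1\}^k$.
2. Using the PIP, $\mathsf A$ learns $o=\langle x,y+Gs\rangle\bmod p$.
3. The parties run a secure computation [GMW87] on inputs $(o,G^{\mathsf T}x)$ and $s$. It recovers the integer $\langle x,y\rangle$ from $o-\langle G^{\mathsf T}x,s\rangle\bmod p$, adds discrete Laplace noise of scale $2/\varepsilon'$, and outputs the result.

Sampling the noise to within negligible distance, the circuit in Step 3 has size $\tilde O(k)$. The total download is $\tilde O(n^{1-3\gamma/4})$, which is at most $n^{1-\gamma/2}$ for large $n$. The error is $O(1/\varepsilon')$ with probability $0.999$.

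**Privacy.** Before Step 3, $\mathsf B$'s view computationally hides $x$. For $\mathsf A$'s view, fix $x$ and the coins used in Step 2. Then $\mathsf B$'s messages equal $f(y+Gs)$, where $f$ does not depend on $G$ or $y$ and takes at most $2^{M'}$ values.

Distinct nonzero binary vectors are linearly independent in pairs over $\mathbb Z_p$. So over the choice of $G$, the vectors $y+Gs$ are uniform and pairwise independent. For uniform $U\in\mathbb Z_p^n$, the variance bound and Cauchy–Schwarz give
$$\mathbb E_G\,\mathrm{SD}\big(f(y+Gs),f(U)\big)\le\frac12\sum_v\sqrt{\frac{\Pr[f(U)=v]}{2^k-1}}\le\frac12\sqrt{\frac{2^{M'}}{2^k-1}}=\mathrm{negl}(n).$$

Thus $\mathsf A$'s view before Step 3 statistically hides $y$. Step 3 reveals only its output, which is $\varepsilon'$-DP in both inputs up to negligible error. ∎
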